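# Communication limits of distributed non-linear least squares estimation with drifting clocks

Claude

*Autonomous unpublished manuscript*

## Abstract

The estimator CREDO-NL of Sahu et al. lets agents switch off their radios at random. Its stated mean squared error (MSE) is $O(\mathcal C_t^{-2+\zeta})$, where $\mathcal C_t$ is the per-agent communication cost and $\zeta>0$ is arbitrary. With a perfect common clock, the exponent 2 is no barrier. We show that it is the exact barrier when clocks may drift and listening is charged like transmitting. For smooth sensing functions and Gaussian noise, every protocol, however adaptive, has worst-case MSE $\Omega((1+\mathcal C_t)^{-2})$ at each agent whose measurements have lower dimension than the parameter. We also determine the cost of keeping all agents within a factor $1+\eta$ of the centralized MSE. For drift $\delta\le10^{-3}$, $\eta\le10^{-2}$ and $t\to\infty$, it is $\Phi(G)N^{-1}\sqrt{\delta t/\eta}$ up to universal constants, on every connected graph $G$ with $N\ge2$ nodes. Here $\Phi(G)$ is given by an explicit convex program. The lower bound is for Gaussian noise. The upper bound uses the monotonicity condition of Sahu et al. and a known graph. The cost formula extends to general concave bounds on the clock error.

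**Keywords:** Distributed estimation, Non-linear least squares, Lower bounds, Clock drift, Duty cycling

## 1 Introduction

We study a network of agents that estimate a static vector $\theta$ from streams of noisy non-linear measurements. The agents save energy by turning their radios off, and two neighbors can exchange messages only while both radios are on.

Sahu, Jakovetic, Bajovic and Kar [1] proposed the estimator CREDO-NL for this setting, extending the linear method of [2]. Each agent wakes up independently, with a probability that decays slightly more slowly than $t^{-1/2}$. The guarantee stated in [1] is an MSE of order $1/t$, which is $O(\mathcal C_t^{-2+\zeta})$ in terms of the cost. We ask how far this rate can be improved.

The answer depends on what the agents know about time. With a perfect common clock they can meet at geometrically spaced instants. Logarithmically many meetings then suffice, as is familiar from stochastic optimization with growing batches [3]. The wake-up rule of [1], however, makes no appointments. Two neighbors meet about equally often whether or not their clocks are aligned. Its natural competitors are therefore protocols that also tolerate imperfect clocks. We allow such protocols to resynchronize, make appointments and adapt to their data. Our contributions are the following.

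**A converse to the rate of [1].** Suppose that clock rates may err by a fraction $\delta>0$, however small. For smooth models with Gaussian noise, every protocol has worst-case MSE at least a constant times $\delta/(1+\mathcal C_t)^2$. This holds at all times, at each agent whose measurements have lower dimension than $\theta$. If the clock error over $h$ ticks is bounded by $\delta h^H$, with $0<H\le1$, the exponent becomes $2/H$.

**An estimator that attains these exponents.** Under essentially the model assumptions of [1], and with the graph known, we construct an estimator that stays asymptotically within a factor $1+\eta$ of the centralized MSE. Under linear drift it removes the loss $\zeta$.

**The optimal cost on every graph.** For Gaussian noise and $\eta\le10^{-2}$, the asymptotic cost of this estimator is optimal up to a universal constant. The constant depends on none of the graph, the sensing model, the accuracy and the clock quality.

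We now review related work. Event-triggered estimators such as [4] reduce transmissions, but use a common clock and do not charge for listening. The closest results concern the one-time synchronization of sleeping radios whose clocks differ by at most $U$ slots. Bradonjić, Kohler and Ostrovsky [5] showed that two nodes need $\Theta(\sqrt U)$ active slots. They also proved a lower bound of order $\sqrt{U/N}$ per node on the complete graph. Barenboim, Dolev and Ostrovsky [6] matched that bound and exhibited multi-hop graphs that require order $\sqrt U$ per node. Sharp bounds for pairwise discovery appear in [7], and sleep scheduling under synchronization error is studied in [8, 9].

The square root in our bounds comes from the pair-counting argument of [5]. That argument alone does not settle our problem, because a continuing protocol chooses its own $U$: it can meet more often, and it can learn the clock rates. We construct clocks that are unpredictable at all scales and show that no such strategy helps. Our bounds also cover randomized protocols and are tight on each individual graph.

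Section 2 sets up the model, and Section 3 describes the estimator. Section 4 states the results, and Section 5 evaluates them on examples. Sections 6 and 7 discuss the results and conclude. The proofs are in Appendix A.

## 2 Model and preliminaries

### 2.1 Sensing and network models

There are $N\ge2$ agents on a connected undirected graph $G$. The neighborhood of agent $n$ is $\Omega_n$, and $\bar\Omega_n=\Omega_n\cup\{n\}$. At tick $k=1,2,\dots$ of its own clock, agent $n$ observes

$$y_n(k)=f_n(\theta)+\gamma_n(k)\in\mathbb R^{M_n},\qquad \theta\in\Theta\subset\mathbb R^M. \tag{1}$$

**Assumption 1.** The noises are i.i.d. in $k$ and independent across agents. They have mean zero, nonsingular covariances $R_n$, and a finite moment of order $2+\epsilon_1$ for some $\epsilon_1>0$.

Write $\nabla f_n\in\mathbb R^{M\times M_n}$ for the gradient, and put $\Gamma_n(\theta)=\nabla f_n(\theta)R_n^{-1}\nabla f_n(\theta)^\top$.

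**Assumption 2.** The set $\Theta$ is compact and convex, with non-empty interior. Each $f_n$ is continuously differentiable on a neighborhood of $\Theta$, and $\sum_n\Gamma_n(\theta)$ is invertible on $\Theta$.

The next condition is Assumption 7 of [1]. Only our upper bound uses it.

**Assumption 3.** There is $c_1>0$ such that, for all $a,\theta\in\Theta$,

$$\sum_n(a-\theta)^\top\nabla f_n(a)R_n^{-1}\big(f_n(a)-f_n(\theta)\big)\ge c_1\|a-\theta\|^2 .$$

### 2.2 Clocks and protocols

Tick $k$ of agent $n$ occurs at real time $\tau_n(k)$, with $\tau_n(0)=0$. Agents do not observe real time.

**Assumption 4.** A concave, nondecreasing, unbounded function $\omega$ is given, with $\omega(0)=0$ and $\omega(1)\le10^{-3}$. The admissible clocks $\tau=(\tau_n)$ are all those with

$$|\tau_n(k+h)-\tau_n(k)-h|\le\omega(h)\qquad\text{for all } n \text{ and all integers } k,h\ge0. \tag{2}$$

The usual model of drift at most $\delta$ is $\omega(h)=\delta h$. Concavity gives $\omega(ah)\le a\,\omega(h)$ for $a\ge1$. In particular, $\omega(h)\le h/1000$ for $h\ge1$.

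*Slot $k$* of agent $n$ is the interval $[\tau_n(k),\tau_n(k+1))$. At tick $k$ the agent updates its estimate, decides whether to be *active* in slot $k$, and composes a message. If active slots of two neighbors overlap for time at least $1/4$, each agent receives the other's message at the end of its own slot. Nothing else is received. This is the bidirectional rule of [1, Section 3], adapted to unaligned slots.

A *protocol* is any measurable rule for these decisions. It may use the agent's past samples, the messages received in each of its earlier slots, and a random seed shared by all agents. It may depend on $G$, $\omega$ and the whole sensing model, and messages may have any length. We write $x_n(t)$ for the estimate held at real time $t$.

### 2.3 Preliminaries: accuracy and communication efficiency

Let $Q_n(t)$ be the number of active slots that agent $n$ has begun by time $t$. The cost and the MSE are

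$$\mathcal C_t=\sup_{\theta,\tau}\frac1N\sum_n\mathbb E\,Q_n(t),\qquad \mathrm{MSE}_n(t)=\sup_{\theta,\tau}\mathbb E\|x_n(t)-\theta\|^2 . \tag{3}$$

The clocks in these suprema are fixed in advance and do not react to the execution.

Let $K_n(t)$ be the number of samples that agent $n$ has taken by time $t$. The centralized benchmark is

$$e_t(\theta,\tau)=\operatorname{tr}\Big(\sum_nK_n(t)\Gamma_n(\theta)\Big)^{-1}.$$

It is of order $1/t$. It is the trace of the asymptotic covariance of centralized weighted non-linear least squares (WNLS) [10], and it is the Cramér–Rao bound for Gaussian noise. We call a protocol *$\eta$-efficient* if

$$\limsup_{t\to\infty}\ \sup_{n,\theta,\tau}\ \frac{\mathbb E\|x_n(t)-\theta\|^2}{e_t(\theta,\tau)}\le1+\eta . \tag{4}$$

## 3 BEACON-NL: a drift tolerant distributed WNLS estimator

In our estimator, selected agents send sparse beacons, and the others stay awake only until they hear one. Pairing a sparse periodic schedule with a short continuous one is a known device [5, 6, 11]. The question is how to divide the beacons among the agents.

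For a vector $b$ indexed by agents and a set $A$, write $b(A)=\sum_{n\in A}b_n$. Define

$$\Phi(G)=\Big(\min_{\pi}\sum_{n=1}^N\frac1{\pi(\bar\Omega_n)}\Big)^{1/2}, \tag{5}$$

where $\pi$ ranges over probability distributions on the agents. One may think of $\pi$ as each agent's share of the beacons. The waiting time of agent $n$ is then proportional to $1/\pi(\bar\Omega_n)$.

Lemma 1 in Appendix A provides integers $b_n\ge0$ such that

$$\sum_nb_n\le6\Phi,\qquad \sum_n\frac1{b(\bar\Omega_n)}\le2\Phi, \tag{6}$$

and such that the *backbone* $B=\{n:b_n>0\}$ induces a connected subgraph. Fix a spanning tree of this subgraph, with root $o$.

Fix $0<\eta\le1$ and an integer $T_*$ with $\omega(T_*)\ge(50N)^2$. Starting from $t_0=0$, put

$$T_r=\max\{T_*,\lfloor\eta t_r/4\rfloor\},\quad t_{r+1}=t_r+T_r,\quad U_r=\lceil4\omega(T_r)\rceil,\quad q_r=\lceil\sqrt{U_r}\,\rceil .$$

At the start of round $r\ge1$, all agents hold the same estimate $a_r$. Agent $n$ also holds a tick number $\mu_n$, its guess of the moment when the root's clock shows $t_r$. Initially $a_1\in\Theta$ is fixed and $\mu_n=t_1$.

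To *call* a set of neighbors is to stay active, repeating one message, until a message from one of them arrives. Round $r$ proceeds as follows, with $U=U_r$ and $q=q_r$. Messages carry the sender's name and the round number.

1. **Beacons.** Each $n\in B$ draws a fresh uniform residue modulo $P_n=\lceil q/b_n\rceil$. It is active in the slots of $[\mu_n-6U,\mu_n+6U]$ that have this residue.

2. **Reports.** At tick $k_n=\mu_n-3U$, agent $n$ forms the report $(k_n,\Gamma_n(a_r),g_n)$. Here
$$g_n=\nabla f_n(a_r)R_n^{-1}\big(f_n(a_r)-\bar y_n\big),$$
and $\bar y_n$ is the mean of its first $k_n$ samples. An agent outside $B$ then calls its backbone neighbors with its report.

3. **Token.** At its tick $t_r$, the root starts a token on two depth-first tours of the tree. Each hop is a call to the next agent, and hops are numbered so that duplicates can be ignored. The first tour collects the reports. The root then computes $a_{r+1}$ by (7) below, and the second tour distributes it. Each $n\in B$ records the tick $\nu_n$ at which it first holds the token. Thus $\nu_o=t_r$.

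4. **Download.** Once $l\in B$ knows $a_{r+1}$, its message in slot $j$ contains $a_{r+1}$ and $j-\nu_l$. At tick $\mu_n+2U$, each $n\notin B$ calls its backbone neighbors again. On receiving such a message in its slot $k$, it adopts $a_{r+1}$ and sets $\nu_n=k-(j-\nu_l)$.

5. **Next round.** Every agent uses $\mu_n=\nu_n+T_r$ in round $r+1$.

Let $\mathcal P_\Theta$ be the projection onto $\Theta$. The update is a safeguarded Gauss–Newton step:

$$a_{r+1}=\begin{cases}\mathcal P_\Theta\big[a_r-\alpha\sum_ng_n\big],&\|\sum_ng_n\|>\rho,\\[3pt] \mathcal P_\Theta\big[a_r-\big(\sum_nk_n\Gamma_n(a_r)\big)^{-1}\sum_nk_ng_n\big],&\text{otherwise.}\end{cases} \tag{7}$$

The constants $\alpha,\rho>0$ depend on the sensing model and are chosen in Lemma 5. Apart from these two constants, no agent uses information about another agent's sensing function. A message contains $O(NM^2)$ numbers.

## 4 Main results

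The first result limits the MSE communication rate of every protocol, including those that give up the $1/t$ rate in time.

**Theorem 4.1.** *Let Assumptions 1, 2 and 4 hold, with Gaussian noise and $\omega(h)=\delta h^H$, where $0<\delta\le10^{-3}$ and $0<H\le1$. There is $c>0$, depending only on the sensing model and $H$, with the following property. For every protocol, every agent $n$ with $M_n<M$, and every $t\ge1$,*

$$\mathrm{MSE}_n(t)\ge c\left(\frac{\delta}{(1+\mathcal C_t)^2}\right)^{1/H}. \tag{8}$$

The condition $M_n<M$ is part of the sensing model in [1]. The second result identifies the cost of near-centralized accuracy. Put

$$\Psi_t=\frac{\Phi(G)}N\int_1^t\frac{\sqrt{\omega(\eta s)}}{\eta s}\,ds . \tag{9}$$

**Theorem 4.2.** *There are universal constants $0<c_-<c_+<\infty$ such that the following statements hold under Assumptions 1, 2 and 4.*

*(a) Let Assumption 3 hold and $0<\eta\le1$. Then BEACON-NL is strongly consistent and $\eta$-efficient, and $\limsup_{t\to\infty}\mathcal C_t/\Psi_t\le c_+$.*

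*(b) Let the noise be Gaussian and $0<\eta\le10^{-2}$. Then every $\eta$-efficient protocol has $\liminf_{t\to\infty}\mathcal C_t/\Psi_t\ge c_-$.*

**Remark 1.** For $\omega(h)=\delta h$,

$$\Psi_t\sim\frac{2\Phi(G)}{N}\sqrt{\frac{\delta t}{\eta}} .$$

Hence BEACON-NL has MSE $O(\mathcal C_t^{-2})$, and (8) shows that no larger exponent is possible. For $\omega(h)=\delta h^H$, the quantity $\Psi_t$ has order $t^{H/2}$, and the two theorems meet at the exponent $2/H$.

**Remark 2.** The analysis in [1] uses a common clock, and the lower bounds fail in that model. With perfect clocks, each round of (7) can be run in a bounded number of prearranged slots, at total cost $O(\log t)$. Any positive linear drift changes this to order $\sqrt t$.

**Remark 3.** Part (b) applies to every model satisfying its hypotheses, even one in which each agent can identify $\theta$ alone. Some restriction on $\eta$ is therefore needed, since such agents may be within a constant factor of $e_t$ without communicating.

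## 5 Examples

We evaluate the optimal order of the per-agent cost for $\omega(h)=\delta h$, under the hypotheses of both parts of Theorem 4.2.

**Regular graphs.** If $G$ is $d$-regular, then $\sum_n\pi(\bar\Omega_n)=d+1$ for every $\pi$. By the Cauchy–Schwarz inequality, the uniform distribution is optimal and $\Phi=N/\sqrt{d+1}$. The cost has order $\sqrt{\delta t/(\eta d)}$. An expander and a badly connected graph of the same degree thus have the same order of asymptotic cost.

**Graphs with a hub.** If one agent is adjacent to all the others, then $\Phi=\sqrt N$, and the cost has order $\sqrt{\delta t/(\eta N)}$. A star is as cheap as a complete graph, and cheaper than a ring by a factor of order $\sqrt N$.

**Clustered networks.** Suppose that several hubs form any connected graph, and that hub $j$ has $N_j-1\ge1$ leaves. Then

$$\sum_j\sqrt{N_j-1}\le\Phi\le\sum_j\sqrt{N_j}.$$

For the upper bound, give hub $j$ mass proportional to $\sqrt{N_j}$. For the lower bound, keep only the leaves in (5), bound $\pi(\bar\Omega_n)$ by the mass of the cluster of $n$, and apply Cauchy–Schwarz.

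## 6 Discussion

The lower bounds rest on two features of the model: an agent pays to listen, and it has no external time signal. They allow unlimited messages, shared randomness and wake-ups that depend on the data. They therefore account for information conveyed by silence.

Theorem 4.2 concerns a fixed network as $t\to\infty$, and we have not optimized its constants. It measures the average cost over agents, so individual backbone agents may pay more. BEACON-NL needs the graph in advance and sends longer messages than CREDO-NL. As in [1], collisions are not modeled.

## 7 Conclusions

For the Gaussian models considered here, with clocks subject to linear drift, the rate $\mathcal C_t^{-2+\zeta}$ can be improved to $\mathcal C_t^{-2}$ and no further. The asymptotic cost of near-centralized accuracy is, up to universal constants, the product of the graph factor $\Phi(G)/N$ and a clock factor. Individual energy budgets and sharp constants remain open.

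## Appendix A: Proof of Main Results

We begin with two consequences of (5), one for each direction of Theorem 4.2.

**Lemma 1.** *We have $\sqrt N\le\Phi\le N$. Moreover:*

*(i) There are $p_n\in(0,1]$ with $\sum_np_n=\Phi$ and $\sum_{n\in\bar\Omega_l}p_n^2\le1$ for every $l$.*

*(ii) There are integers $b_n\ge0$ that satisfy (6) and have connected support.*

*Proof.* Each term in (5) is at least 1, and is at most $N$ for the uniform distribution. This gives the bounds on $\Phi$. Let $\pi$ be a minimizer.

(i) The derivative of the objective from $\pi$ toward the point mass at $l$ is nonnegative. This says that $\sum_{n\in\bar\Omega_l}\pi(\bar\Omega_n)^{-2}\le\Phi^2$. Take $p_n=1/(\Phi\,\pi(\bar\Omega_n))$.

(ii) Draw $k=\lfloor\Phi\rfloor$ agents independently from $\pi$. Let $b_n$ count the draws of $n$, and put $Y_n=b(\bar\Omega_n)$. Since $Y_n$ is binomial,

$$\mathbb E\frac1{1+Y_n}\le\frac1{(k+1)\pi(\bar\Omega_n)}.$$

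Some outcome therefore has $\sum_n(1+Y_n)^{-1}\le\Phi$. In that outcome, set $b_n=1$ for each of the at most $\Phi$ agents with $Y_n=0$. Now $\sum_nb_n\le2\Phi$ and $b(\bar\Omega_n)\ge(1+Y_n)/2$, which gives the second inequality in (6).

The support of $b$ is a dominating set, and we connect it in the standard way [12]. While it is disconnected, two of its components are at distance at most 3. They can be joined by adding at most two agents of weight 1. The total added weight is at most $4\Phi$. ∎

### Random clocks

Both lower bounds use the following clocks, modeled on the expansion of Brownian motion in tent functions. Fix $\lambda=2^{-j}$ with an integer $j\ge2$. For $m\ge j$, put $L_m=\lambda2^m$. Divide $(2^m,2^{m+1}]$ into $1/\lambda$ intervals $(d,d+L_m]$, called the *blocks of level $m$*.

Let $\phi(x)=\max\{1-|x|,0\}$, and define

$$X_m(k)=\frac{\omega(L_m)}{32}\sum_{h=1,2,4,\dots,L_m}\Big(\frac h{L_m}\Big)^{3/2}\sum_{i\in h\mathbb Z\cap[2^{m-1},2^{m+1}]}\xi_{m,h,i}\,\phi\Big(\frac{k-i}h\Big). \tag{10}$$

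The coefficients $\xi_{m,h,i}$ are independent and uniform on $[0,1]$. Each agent gets an independent copy of the clock $k\mapsto k+\sum_mX_m(k)$. The clocks are independent of the parameter, the noises and the seed.

These clocks are admissible. Each inner sum in (10) takes values in $[0,1]$ and is $(1/h)$-Lipschitz. Also $\sum_h(h/L_m)^{1/2}<4$. Hence

$$|X_m(k)-X_m(k')|\le\frac{\omega(L_m)}8\min\Big\{1,\frac{|k-k'|}{L_m}\Big\}\le\frac{\omega(|k-k'|)}8 .$$

The function $X_m$ vanishes outside $(2^{m-2},2^{m+2})$. At most eight levels therefore contribute to any increment, and (2) follows. In particular, the suprema in (3) dominate the corresponding averages over these clocks.

Fix an agent $v$ and a number $p>0$. Call $k$ a *contact* if slot $k$ of $v$ is active and intersects an active slot of a neighbor. Let $D_k$ be the number of active slots of neighbors that intersect slot $k$. Define the *weight*

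$$Z(i,k]=\sum_{i<k'\le k}\Big(\frac{\mathbf 1\{v\text{ is active in slot }k'\}}p+pD_{k'}\Big).$$

A contact contributes at least $1/p+p\ge2$. Each slot of a neighbor intersects at most three slots of $v$, so

$$Z(0,k]\le\frac{Q_v(t)}p+3p\sum_{l\in\Omega_v}Q_l(t)\qquad\text{whenever }\tau_v(k+1)\le t. \tag{11}$$

The *execution cut at $i$* has the same parameter, noises, seed and clocks as the true execution. It differs in that no exchange takes place in slots $i,i+1,\dots$ of $v$. If none of $i,\dots,k$ is a contact, the two executions give $v$ the same estimate at tick $k+1$.

The next lemma is the main step. It shows that a contact is expensive, however often the agents have met before.

**Lemma 2.** *Let $c_0=2^{22}$. For every protocol, every block $(d,d+L]$ and every $z>0$,*

$$\mathbb P\big(\text{some contact }k\in(d,d+L]\text{ has }Z(d-L,k]\le z\big)\le\frac{c_0z^2}{\omega(L)} .$$

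*Proof.* The event is empty if $z<2$, and the bound is trivial if $c_0z^2\ge\omega(L)$. So assume $z\ge2$ and $c_0z^2<\omega(L)\le L$.

*Step 1: reduction to cheap gaps.* Suppose the event occurs with contact $k^*$. The contacts divide $(d-L,k^*]$ into gaps. Each gap ends at a contact and contains no other contact. Call a gap of length $g$ *cheap* if its weight is at most $2zg/L$.

The total weight is at most $z$, so the gaps that are not cheap have total length at most $L/2$. The cheap gaps therefore have total length at least $L/2$. Every gap has weight at least 2, so a cheap gap satisfies $2L\ge g\ge L/z\ge8$.

Let $h\le L/2$ be a power of two, and let $i\in(d-L,d+L]$ be a multiple of $h$. Put $z_h=16zh/L$. Let $E_{h,i}$ be the event that the first contact $k\ge i$ satisfies

$$i+h\le k\le d+L\qquad\text{and}\qquad Z(i-1,k]\le z_h .$$

For a cheap gap of length $g$ ending at $k$, choose $h$ with $4h\le g<8h$. Then choose $i$ with $i+h\le k<i+2h$. The slots $i,\dots,k$ lie in the gap, so $E_{h,i}$ occurs. Different gaps give different values of $i$. The event in the lemma thus implies

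$$\sum_{h,i}8h\,\mathbf 1_{E_{h,i}}\ge L/2. \tag{12}$$

*Step 2: few candidate pairs.* Fix $h$ and $i$. Let $\mathcal H$ be generated by the parameter, all noises, the seed, the other agents' clocks, and $\tau_v(0),\dots,\tau_v(i)$. In the execution cut at $i$, form two lists:

- the indices of the first $\lfloor pz_h\rfloor$ active slots of $v$ from slot $i$ on;
- the first $\lfloor z_h/p\rfloor$ active slots of neighbors that end after $\tau_v(i)$, viewed as real intervals and ordered by starting time, with ties broken by agent label.

A list is shorter if there are fewer such slots. Both lists are $\mathcal H$-measurable, because the later clock values of $v$ affect no decision in the cut execution.

Suppose $E_{h,i}$ occurs, with first contact $k$. Let $I$ be an earliest-starting active slot of a neighbor that intersects slot $k$. A message has an effect only from the end of the slot in which it arrives. Hence the true and cut executions make the same decisions up to and including the starts of both slot $k$ and $I$.

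Every active neighbor slot that ends after $\tau_v(i)$ and starts no later than $I$ intersects one of the slots $i,\dots,k$. It therefore contributes at least $p$ to $Z(i-1,k]$. Each active slot of $v$ among $i,\dots,k$ contributes $1/p$. It follows that $k$ is in the first list and $I$ is in the second. There are at most $z_h^2$ such pairs.

*Step 3: each pair is unlikely to intersect.* Consider a listed pair $(k,I)$ with $i+h\le k\le d+L$. An intersection forces $\tau_v(k)$ into an $\mathcal H$-measurable interval of length less than 3.

Let $m$ be the level of the block, and let $i'$ be a multiple of $h$ nearest to $k$. Then $i+h\le i'\le d+L$, so the coefficient $\xi_{m,h,i'}$ appears in the clock of $v$. Its tent vanishes on $[0,i]$ and is at least $1/2$ at $k$. Given $\mathcal H$ and all other coefficients, $\tau_v(k)$ is therefore uniform on an interval of length at least $\omega(L)(h/L)^{3/2}/64$. A union bound over the pairs gives

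$$\mathbb P(E_{h,i})\le z_h^2\cdot\frac{3\cdot64}{\omega(L)}\Big(\frac Lh\Big)^{3/2}=3\cdot2^{14}\,\frac{z^2}{\omega(L)}\Big(\frac hL\Big)^{1/2}.$$

For each $h$ there are $2L/h$ values of $i$, and $\sum_{h\le L/2}(h/L)^{1/2}<2.5$. The left side of (12) thus has expectation at most $2^{21}Lz^2/\omega(L)$. Markov's inequality completes the proof. ∎

### Proof of Theorem 4.1

Take $v=n$, $\lambda=1/4$, $p=1$ and $z=30N(1+\mathcal C_t)$. For every $\theta$, Markov's inequality gives $\mathbb P(3\sum_lQ_l(t)>z)\le0.1$.

Let $m\ge2$ be the smallest integer with

$$\sum_{m'\ge m}\frac{4c_0z^2}{\omega(2^{m'-2})}\le0.1,$$

and put $s=2^m$. Summing the geometric series shows that $s\le c_H(z^2/\delta)^{1/H}$, where $c_H$ depends only on $H$.

Apply (11), and apply Lemma 2 to all blocks of level at least $m$. With probability at least $0.8$, there is no contact $k>s$ with $\tau_v(k+1)\le t$. Let $\tilde x$ be the estimate of $v$ at time $t$ in the execution cut at $s+1$. Then

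$$\mathbb P_\theta\big(x_v(t)\ne\tilde x\big)\le0.2\qquad\text{for every }\theta. \tag{13}$$

The estimate $\tilde x$ is a function of the clocks, the seed, the samples of $v$, and the first $2s$ samples of each other agent.

Fix an interior point $\theta_0$ of $\Theta$, and put $\varepsilon=c'/\sqrt s$ for a small constant $c'>0$. Since $M_v<M$, the Borsuk–Ulam theorem gives a unit vector $u$ such that $\theta^\pm=\theta_0\pm\varepsilon u$ satisfy $f_v(\theta^+)=f_v(\theta^-)$. The samples of $v$ have the same law under the two parameters. The Kullback–Leibler divergence between the two laws of $\tilde x$ is therefore at most

$$s\sum_{l\ne v}\big\|R_l^{-1/2}\big(f_l(\theta^+)-f_l(\theta^-)\big)\big\|^2 .$$

The $f_l$ are Lipschitz on $\Theta$. We can thus choose $c'$, depending only on the sensing model, so that $\theta^\pm\in\Theta$ and this quantity is at most $0.08$. By Pinsker's inequality, the total variation distance is at most $0.2$.

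The open balls of radius $\varepsilon$ around $\theta^+$ and $\theta^-$ are disjoint, so

$$\sum_\pm\mathbb P_{\theta^\pm}\big(\|\tilde x-\theta^\pm\|\ge\varepsilon\big)\ge0.8 .$$

By (13), the same sum for $x_v(t)$ is at least $0.4$. Hence $\mathrm{MSE}_v(t)\ge0.2\varepsilon^2=0.2c'^2/s$, which gives (8). ∎

### Proof of Theorem 4.2(b)

Choose $\lambda=2^{-j}$ with $20\eta\le\lambda<40\eta$. Since $\eta\le10^{-2}$, we have $\lambda\le1/4$. We may assume that all estimates lie in $\Theta$, because projecting them does not increase the error.

We first show that an efficient protocol needs frequent contacts. The argument uses the identity behind the van Trees inequality [13].

**Lemma 3.** *For an $\eta$-efficient protocol, there are a prior on $\Theta$, an agent $v_0$ and an integer $m_0$ with the following property. For every $v\ne v_0$ and all fixed admissible clocks, each block of level $m\ge m_0$ contains a contact of $v$ with probability at least $1/12$.*

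*Proof.* Fix an interior point $\theta_0$. Put $\Gamma=\sum_n\Gamma_n(\theta_0)$ and $\sigma^2=\operatorname{tr}\Gamma^{-1}$. The nonnegative numbers $\operatorname{tr}(\Gamma^{-1}\Gamma_v(\theta_0)\Gamma^{-1})$ sum to $\sigma^2$. Let $v_0$ give the largest of them, so that all others are at most $\sigma^2/2$.

For $v\ne v_0$, put $A(\theta)=(\sum_{l\ne v}\Gamma_l(\theta))^{1/2}$. Then $\|A(\theta_0)\Gamma^{-1}\|_F^2\ge\sigma^2/2$, where $\|\cdot\|_F$ is the Frobenius norm. On a small ball around $\theta_0$, continuity gives

$$\|A(\theta)\Gamma^{-1}\|_F\ge0.7\sigma,\qquad\|A(\theta)\Gamma^{-1/2}\|\le2 \tag{14}$$

for all $v\ne v_0$. Let the prior have a smooth density $\varphi$, supported in this ball, with finite Fisher information matrix $J_\varphi$.

Fix the clocks and a block $(d,d+L]$ of level $m$. Put $t=\tau_v(d+L+1)$. The joint score and its second moment are

$$S=\nabla\log\varphi(\theta)+\sum_n\nabla f_n(\theta)R_n^{-1}\sum_{k\le K_n(t)}\gamma_n(k),\qquad J=\mathbb E\,SS^\top=J_\varphi+\sum_nK_n(t)\,\mathbb E\,\Gamma_n(\theta).$$

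Integration by parts in $\theta$ gives $\mathbb E[(x_v(t)-\theta)S^\top]=\mathrm{Id}$. Thus $W=x_v(t)-\theta-J^{-1}S$ satisfies

$$\mathbb E\|W\|^2=\mathbb E\|x_v(t)-\theta\|^2-\operatorname{tr}J^{-1}.$$

For large $m$, we have $K_n(t)/t\in[0.998,1.002]$. Take the ball small enough and then $m_0$ large enough. Uniformly over the clocks and over $\theta$ in the ball, we then have

$$\|t\,\Gamma^{1/2}J^{-1}\Gamma^{1/2}-\mathrm{Id}\|\le0.01,\qquad e_t(\theta,\tau)\le(1+\eta/4)\operatorname{tr}J^{-1}. \tag{15}$$

After increasing $m_0$ if necessary, (4) and (15) give

$$\mathbb E\|W\|^2\le1.5\,\eta\operatorname{tr}J^{-1}\le1.6\,\eta\sigma^2/t. \tag{16}$$

Call a noise variable *fresh* if it belongs to an agent $l\ne v$ and is sampled during $(\tau_v(d+1),t]$. For large $m$, each such agent has at least $0.9L$ fresh variables. Let $\mathcal G$ be generated by $\theta$, the seed and all noise variables that are not fresh.

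Let $\tilde x$ be the estimate of $v$ at time $t$ in the execution cut at $d+1$. It is $\mathcal G$-measurable. Given $\mathcal G$, the vector $\tilde W=\tilde x-\theta-J^{-1}S$ is therefore Gaussian.

By (14) and (15), $t\|A(\theta)J^{-1}\|_F\ge0.7\sigma-0.02\sigma$. Also $L/t\ge9.9\eta$ for large $m$. Hence

$$\mathbb E\big[\|\tilde W\|^2\mid\mathcal G\big]\ge0.9L\,\|A(\theta)J^{-1}\|_F^2\ge3.9\,\eta\sigma^2/t .$$

Let $E$ be the event that the block contains a contact. Outside $E$ we have $W=\tilde W$. Every Gaussian vector $Y$, centered or not, satisfies $\mathbb E\|Y\|^4\le3(\mathbb E\|Y\|^2)^2$. Applying the conditional Cauchy–Schwarz inequality to $\|\tilde W\|^2\mathbf 1_E$ gives

$$\mathbb E\big[\|W\|^2\mid\mathcal G\big]\ge\frac{3.9\,\eta\sigma^2}t\Big(1-\sqrt{3\,\mathbb P(E\mid\mathcal G)}\Big).$$

Take expectations, use Jensen's inequality, and compare with (16). This yields $\sqrt{3\,\mathbb P(E)}\ge1/2$. ∎

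Now draw $\theta$ from this prior and all clocks from (10). This one probability space serves for every $v$. In the rest of this proof, $c$ denotes positive universal constants.

Fix $v\ne v_0$, and take $p=p_v$ from Lemma 1. For a block of level $m\ge m_0$, apply Lemma 2 with $z^2=\omega(L_m)/(24c_0)$. Together with Lemma 3, it gives $\mathbb P(Z(d-L_m,d+L_m]>z)\ge1/24$. Hence

$$\mathbb E\,Z(d-L_m,d+L_m]\ge c\sqrt{\omega(L_m)} .$$

Given a large $t$, choose $m_1$ with $2^{m_1+2}\le t<2^{m_1+3}$. Sum the last inequality over all blocks of levels $m_0,\dots,m_1$. Each slot is counted at most four times, and all these slots end before $t$. Using (11) and multiplying by $p_v$, we obtain

$$\mathbb E\,Q_v(t)+3p_v^2\sum_{l\in\Omega_v}\mathbb E\,Q_l(t)\ge c\,p_v\Sigma_t,\qquad\Sigma_t=\frac1\lambda\sum_{m=m_0}^{m_1}\sqrt{\omega(L_m)} .$$

Now sum over $v\ne v_0$. By Lemma 1(i), the left sides total at most $4\sum_n\mathbb E\,Q_n(t)\le4N\mathcal C_t$. Since $\Phi\ge\sqrt2$, we also have $\sum_{v\ne v_0}p_v\ge\Phi-1\ge\Phi/4$. Thus $\mathcal C_t\ge c\,\Phi\Sigma_t/N$.

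Finally, $\eta s\le L_m$ for $s\in[2^{m+2},2^{m+3}]$. The integral in (9) over this interval is therefore at most $\sqrt{\omega(L_m)}/\eta\le40\sqrt{\omega(L_m)}/\lambda$. It follows that $\Psi_t\le40\,\Phi\Sigma_t/N+O(1)$. Since $\Psi_t\to\infty$, part (b) follows. ∎

### Proof of Theorem 4.2(a)

Fix admissible clocks, and let $s_r=\tau_o(t_r)$. We treat the communication first and the estimates second.

**Lemma 4.** *Every round $r$ of BEACON-NL is completed within the real interval $[s_r-8U_r,s_r+8U_r]$. Its expected number of active slots, summed over the agents, is at most $160\,\Phi q_r$.*

*Proof.* We have $\sqrt{U_r}\ge100N$, $U_r\le T_r/200$ and $T_{r+1}\le2T_r$. The stated intervals are therefore disjoint. We prove by induction that, in round $r$,

$$|\tau_n(\mu_n)-s_r|\le U_r\qquad\text{for all }n. \tag{17}$$

For $r=1$, the left side is at most $2\omega(T_*)\le U_1$. Assume (17), and drop the index $r$.

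*Timing.* Every beacon range covers the real interval $[s-4.9U,s+4.9U]$ and lies within $[s-8U,s+8U]$. Reports are formed during $[s-4.1U,s-1.9U]$. Download calls begin during $[s+0.9U,s+3.1U]$.

Consider a call that begins during $[s-4.1U,s+3.1U]$, and an integer $x$ with $5\le x\le2q$. The real interval spanned by the caller's next $x$ slots contains at least $x/2$ consecutive whole slots of each backbone neighbor. These slots all lie in that neighbor's beacon range.

If one of them is a beacon of a called agent, it overlaps some slot of the caller by more than $1/4$. The exchange is then completed within that real interval. Since $P_l\le q$, every such call uses at most $2q$ slots and is completed within time $3q$.

It follows that all reports reach the backbone before time $s$. The token finishes by time $s+12Nq\le s+U/4$. Every download call therefore obtains $a_{r+1}$.

*Resynchronization.* For $l\in B$, we have $|\tau_l(\nu_l)-s|\le U/4$. In Step 4, we have $0\le j-\nu_l\le4U$ and $|\tau_n(k)-\tau_l(j)|\le2$. Hence

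$$|\tau_n(\nu_n)-\tau_l(\nu_l)|\le2+2\omega(4U)\le U/4 .$$

All agents thus satisfy $|\tau_n(\nu_n)-s|\le U/2$. After Step 5, the error is at most $U_r/2+2\omega(T_r)\le U_{r+1}$. This proves (17) for the next round.

*Cost.* Agent $l\in B$ sends at most $12U/P_l+1\le13qb_l$ beacons. By (6), the beacons cost at most $78\Phi q$ in total. The token costs at most $4|B|\cdot2q\le48\Phi q$.

The starting times of the two calls of an agent $n\notin B$ are independent of the residues drawn in this round. Also $P_l\le2q/b_l$, because $b_l\le6N\le q$. For $5\le x\le2q$, the probability that such a call uses more than $x$ slots is therefore at most

$$\prod_{l\in B\cap\Omega_n}\max\Big\{1-\frac x{2P_l},0\Big\}\le\exp\Big(-\frac{x\,b(\bar\Omega_n)}{4q}\Big).$$

Its expected length is thus at most $5+4q/b(\bar\Omega_n)$. By (6), all these calls together cost at most $10N+16\Phi q\le26\Phi q$. Adding the three contributions proves the lemma. ∎

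The timing of BEACON-NL does not depend on the samples. We condition on it, so that the counts $k_{n,r}$ used in round $r$ are fixed. By (17), $t_r/2\le k_{n,r}\le2t_r$. The next lemma is a form of the classical one-step efficiency argument [14, Section 5.7].

**Lemma 5.** *There are $\alpha,\rho>0$, depending only on the sensing model, such that*

$$\mathbb E\|a_{r+1}-\theta\|^2\le(1+o(1))\operatorname{tr}\Big(\sum_nk_{n,r}\Gamma_n(\theta)\Big)^{-1}$$

*as $r\to\infty$, uniformly in $\theta$ and in the timing.*

*Proof.* Here $C$ denotes constants that may depend on the model. Put $w_r=\|a_r-\theta\|$. Let $\bar\gamma_n$ be the mean of the first $k_n=k_{n,r}$ noise variables of agent $n$, and put $\chi_r=\sum_n\|\bar\gamma_n\|$. With $\beta=2+\epsilon_1$, the Marcinkiewicz–Zygmund inequality gives $\|\chi_r\|_{L^\beta}\le Ct_r^{-1/2}$.

*The gradient step.* Let $F(a)=\sum_n\nabla f_n(a)R_n^{-1}(f_n(a)-f_n(\theta))$. Choose $\Lambda\ge2c_1$ so that

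$$\|F(a_r)\|\le\Lambda w_r,\qquad\Big\|\sum_ng_n-F(a_r)\Big\|\le\Lambda\chi_r .$$

Assumption 3 gives $\|F(a_r)\|\ge c_1w_r$. Take $\alpha=c_1/\Lambda^2$ and $\kappa=(1-c_1^2/\Lambda^2)^{1/2}\in(1/2,1)$. Expanding the square shows that $\|a_r-\alpha F(a_r)-\theta\|\le\kappa w_r$. Since projections are non-expansive, the first branch of (7) gives $w_{r+1}\le\kappa w_r+C\chi_r$.

*The Gauss–Newton step.* Write $f_n(a_r)-f_n(\theta)=\nabla f_n(a_r)^\top(a_r-\theta)+\Delta_n$. By uniform continuity of the gradients, $\|\Delta_n\|\le\psi(w_r)w_r$ for a nondecreasing function $\psi$ with $\psi(0+)=0$. Before projection, the error in the second branch of (7) equals

$$\Big(\sum_nk_n\Gamma_n(a_r)\Big)^{-1}\sum_nk_n\nabla f_n(a_r)R_n^{-1}(\bar\gamma_n-\Delta_n). \tag{18}$$

Its norm is at most $C_0(\psi(w_r)w_r+\chi_r)$ for a model constant $C_0$. Choose $\rho$ so that $C_0\psi(2\rho/c_1)\le1/2$.

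*A common Lyapunov function.* Put $w_*=\rho/(4\Lambda)$, and choose $\ell\ge1$ with $\kappa^\ell\le1/2$. Define

$$V(w)=\max\{w/w_*,(w/w_*)^\ell\}.$$

This function is increasing and Lipschitz on bounded sets. It satisfies $V(w/2)\le V(w)/2$ for all $w\ge0$, and $V(\kappa w)\le V(w)/2$ for $w\ge2w_*$.

Suppose that $\Lambda\chi_r\le\rho/2$. In the first branch of (7), we have $\|F(a_r)\|\ge\rho/2$, so $w_r\ge2w_*$. In the second branch, we have $w_r\le2\rho/c_1$, so $w_{r+1}\le w_r/2+C_0\chi_r$. In both cases,

$$V(w_{r+1})\le\tfrac12V(w_r)+C\chi_r .$$

The same inequality holds when $\Lambda\chi_r>\rho/2$, after enlarging $C$, because $\Theta$ is bounded. Take $L^\beta$ norms, multiply by $\sqrt{t_{r+1}}\le\sqrt{2t_r}$, and iterate. This gives $\|w_r\|_{L^\beta}=O(t_r^{-1/2})$.

*The leading constant.* The event $E_r=\{w_r+\chi_r\le t_r^{-1/4}\}$ has probability tending to 1, uniformly. Since $\beta>2$, Hölder's inequality gives $\mathbb E[w_{r+1}^2\mathbf 1_{E_r^c}]=o(1/t_r)$.

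For large $r$, the second branch of (7) is used on $E_r$. There, (18) differs by at most $o(1)(w_r+\chi_r)$ from

$$Y_r=\Big(\sum_nk_n\Gamma_n(\theta)\Big)^{-1}\sum_nk_n\nabla f_n(\theta)R_n^{-1}\bar\gamma_n .$$

Therefore $\|w_{r+1}\|_{L^2}\le\|Y_r\|_{L^2}+o(t_r^{-1/2})$. Finally, $\mathbb E\|Y_r\|^2=\operatorname{tr}(\sum_nk_n\Gamma_n(\theta))^{-1}$, which has order $1/t_r$. ∎

We now complete the proof of part (a). The sequence $t_r$ eventually grows geometrically, so Lemma 5 gives $\sum_r\mathbb E\|a_r-\theta\|^2<\infty$. Hence $a_r\to\theta$ almost surely.

For $t\in[s_r+8U_r,s_{r+1}+8U_{r+1})$, each agent holds $a_{r+1}$ or $a_{r+2}$, and the timing determines which. For large $r$ and every $n$,

$$K_n(t)\le k_{n,r}+2T_r\le(1+\eta)k_{n,r}\le(1+\eta)k_{n,r+1}.$$

Lemma 5 therefore gives (4).

It remains to sum the costs. For large $r$, we have $\eta t_r/8\le T_r\le\eta t_r$ and $t_{r+1}\le2t_r$. Consequently,

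$$q_r\le3\sqrt{\omega(T_r)}\le48\int_{t_r}^{t_{r+1}}\frac{\sqrt{\omega(\eta s)}}{\eta s}\,ds .$$

For large $t$, only rounds with $t_{r+1}\le4t$ have begun by time $t$. The inequality $\omega(4h)\le4\omega(h)$ gives $\Psi_{4t}\le2\Psi_t+O(1)$. By Lemma 4,

$$\mathcal C_t\le160\cdot96\,\Psi_t+O(1).$$

Since $\Psi_t\to\infty$, part (a) follows. ∎

## References

1. A. K. Sahu, D. Jakovetic, D. Bajovic, S. Kar, Communication efficient distributed weighted non-linear least squares estimation. *EURASIP J. Adv. Signal Process.* 2018:66 (2018).
2. A. K. Sahu, D. Jakovetic, S. Kar, Communication optimality trade-offs for distributed estimation. arXiv:1801.04050.
3. H. Yu, R. Jin, On the computation and communication complexity of parallel SGD with dynamic batch sizes for stochastic non-convex optimization. *Proc. ICML* (2019).
4. X. He, Y. Xing, J. Wu, K. H. Johansson, Event-triggered distributed estimation with decaying communication rate. arXiv:2103.06035.
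5. M. Bradonjić, E. Kohler, R. Ostrovsky, Near-optimal radio use for wireless network synchronization. arXiv:0810.1756.
6. L. Barenboim, S. Dolev, R. Ostrovsky, Deterministic and energy-optimal wireless synchronization. arXiv:1010.1112.
7. P. H. Kindt, S. Chakraborty, Performance limits of neighbor discovery in wireless networks. arXiv:2103.05026.
8. S. Ganeriwal et al., Estimating clock uncertainty for efficient duty-cycling in sensor networks. *Proc. SenSys* (2005).
9. Y. Wu, S. Fahmy, N. B. Shroff, Optimal sleep/wake scheduling for time-synchronized sensor networks with QoS guarantees. *Proc. IWQoS* (2006).
10. R. I. Jennrich, Asymptotic properties of non-linear least squares estimators. *Ann. Math. Statist.* 40, 633–643 (1969).
11. J. Polastre, J. Hill, D. Culler, Versatile low power media access for wireless sensor networks. *Proc. SenSys* (2004).
12. P. Duchet, H. Meyniel, On Hadwiger's number and the stability number. *Ann. Discrete Math.* 13 (1982).
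13. R. D. Gill, B. Y. Levit, Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79 (1995).
14. A. W. van der Vaart, *Asymptotic Statistics*. Cambridge University Press (1998).
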